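\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\w}{\omega}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Finite-depth reconstruction thresholds for the hardcore model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how deep the $k$-ary tree must be before the hardcore model forgets an occupied root, and answer this as $k\to\infty$. Let $\lambda_n$ be the fugacity above which the root can still be recovered from level $n$, and let $\lambda_R$ be the reconstruction threshold. Uniformly in $n\ge6$, $\lambda_n$ is asymptotic to the smaller of $\lambda_R$ and the explicit threshold of a simple recursive decoder. For fixed $n\ge3$,
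\[
\lambda_n\sim \frac{c_n\ln^2k}{\ln^{(\lceil n/2\rceil)}k},
\]
where $\ln^{(m)}$ is the $m$-fold logarithm and $c_n=1$, except that $c_3=(\ln 2)/2$ and $c_5=(1+\ln\ln2)/\ln2$. The non-reconstruction bound of Bhatnagar, Sly and Tetali is the case $n=3$. When $\lambda$ is of order $\ln^2k$ and at most $(1-\eps)\lambda_R$, the root is forgotten at depth $2\log^*k+O(1)$.
\end{abstract}

\section{Introduction}

The reconstruction problem for a Markov model on a tree asks whether level $n$ retains information about the root as $n\to\infty$. Its threshold is connected with clustering in random constraint satisfaction problems~\cite{KMRSZ} and with the range of sampling algorithms on random graphs~\cite{GSZ}. Below the threshold the information disappears, and the depth at which it does so is the point-to-set correlation length of the model~\cite{MS}.

In this paper we compute that depth for the hardcore model on the $k$-ary tree when $k$ is large. Brightwell and Winkler~\cite{BW} proved that the threshold satisfies $\lambda_R\le(e+o(1))\ln^2k$. Bhatnagar, Sly and Tetali~\cite{BST10,BST16} proved that
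\[
\lambda_R\ge\frac{(\ln2-o(1))\ln^2k}{2\ln\ln k},
\]
and the main step of their proof examines only three levels. Let $x_n(\lambda)$ be the expected posterior probability, given level $n$, that an occupied root is occupied. They show that $x_3\le\frac12$ in the range above, and that this forces non-reconstruction. We ask what $n$ levels give. Define the \emph{depth $n$ threshold} and the \emph{forgetting depth} by
\[
\lambda_n=\sup\{\lambda:x_n(\lambda)\le\tfrac12\},\qquad \tau(\lambda)=\min\{n:x_n(\lambda)\le\tfrac12\}.
\]
The answer involves the tower $u_0(b)=0$, $u_{j+1}(b)=b\,e^{u_j(b)}$. For $j\ge1$ let $A_j=A_j(k)$ solve $u_j(A_j)=\ln\ln k$, and for $n\ge3$ put
\[
\lambda_n^*=\frac{\ln^2k}{A_{\lceil n/2\rceil-1}}.
\]

\begin{maintheorem}\label{t:main}
Fix $\eps\in(0,1)$. As $k\to\infty$, uniformly over $n=4$ and all $n\ge6$,
\[
x_n(\lambda)\to
\begin{cases}
0&\text{if }\lambda\le(1-\eps)\min\{\lambda_n^*,\lambda_R\},\\
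1&\text{if }\lambda\ge(1+\eps)\min\{\lambda_n^*,\lambda_R\}.
\end{cases}
\]
Moreover $(1-o(1))\ln^2k\le\lambda_R\le(e+o(1))\ln^2k$.
\end{maintheorem}

We will see that $\lambda_n^*$ is attained by the decoder of Brightwell and Winkler, which passes a single bit up each edge. Thus at these depths the optimal decoder gains nothing over it to first order, unless it can recover the root from every depth. Depths $3$ and $5$ are exceptions.

\begin{maintheorem}\label{t:fixed}
For each fixed $n\ge3$, as $k\to\infty$,
\[
\lambda_n=(c_n+o(1))\frac{\ln^2k}{\ln^{(\lceil n/2\rceil)}k},
\]
where $c_3=\frac{\ln2}{2}$, $c_5=\frac{1+\ln\ln2}{\ln2}=0.9139\ldots$, and $c_n=1$ for all other $n$.
\end{maintheorem}

Write $\log^*x$ for the number of times $\ln$ must be applied to $x$ to reach a value at most $1$.

\begin{maintheorem}\label{t:depth}
Fix $\eps\in(0,1)$ and let $k$ be large. If $1\le\lambda\le(1-\eps)\lambda_R$ and $b=\ln^2k/\lambda$, then
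\[
\tau(\lambda)=2(\log^*k-\log^*b)+O_\eps(1).
\]
If in addition $A_j/(1-\eps)\le b\le A_{j-1}/(1+\eps)$ for some $j\ge3$, then $\tau(\lambda)=2j+1$.
\end{maintheorem}

So beyond depth $6$ the root is forgotten at an odd level, except when $\lambda$ is close to one of the $\lambda_n^*$ or to $\lambda_R$. We do not determine $\tau$ when $\lambda=(1-o(1))\lambda_R$.

\subsection{The Hardcore Model}

Every vertex of our tree has $k$ children, and carries a spin $1$ (occupied) or $0$. Fix $\w>0$. The root $\rho$ is occupied with probability $\pi_1=\w/(1+2\w)$. The children of an occupied vertex are unoccupied. The children of an unoccupied vertex are occupied independently with probability $\w/(1+\w)$. This is the translation invariant Markov hardcore measure on the $(k+1)$-regular tree, restricted to one branch, with fugacity
\[
\lambda=\w(1+\w)^k.
\]
We write $\sigma(n)$ for the configuration on level $n$, and $\p^1_n,\p^0_n$ for its laws given $\sigma_\rho=1$ and $\sigma_\rho=0$. Expectations under these two conditionings are written $\E^1,\E^0$. Throughout,
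\[
L=k\w,\qquad a=\frac{L^2}{\lambda},\qquad \ell=\ln\ln k.
\]

\subsection{The reconstruction problem at finite depth}

In this notation $x_n=\E^1\big[\p(\sigma_\rho=1\mid\sigma(n))\big]$. Since $\pi_1(x_n-\pi_1)$ is the variance of the posterior, non-reconstruction is equivalent to $x_n\to\pi_1$ as $n\to\infty$. It holds for $\lambda<\lambda_R$ and fails for $\lambda>\lambda_R$~\cite{Mos}.

The level $\frac12$ in the definition of $\tau$ is not important. Lemma~\ref{lem:basic} shows that once $x_n$ is bounded away from $1$, two more levels make $\p^1$ and $\p^0$ asymptotically indistinguishable. In particular $\lambda_R=\sup_n\lambda_n$ for large $k$.

\subsection{Related Work}

Martin~\cite{Mar} proved $\lambda_R>e-1$ in every degree. For large degree, the bounds of~\cite{BW,BST10,BST16} are the best we know of in the literature, and they are the ones used in the recent work~\cite{GSZ}. It is remarked in~\cite{BST16} that the depth $3$ analysis is essentially tight, and that deeper trees might improve the bound on $\lambda_R$ at the price of a more complicated posterior. The upper bounds $\lambda_n\le(1+o(1))\lambda_n^*$ come from the decoder of~\cite{BW}. Our main work is the matching lower bounds, including those for $n$ growing with $k$.

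For colourings, Sly~\cite{Sly} located the threshold up to the third order term, and Sly and Zhang~\cite{SZ} showed that reconstruction begins strictly before freezing. They do so by finding a distribution that the recursion dominates, and Step~3 of Proposition~\ref{prop:start} follows this strategy. Budzynski and Semerjian~\cite{BS} derived, non-rigorously, a large degree limit at fixed depth of the recursions for colourings and hypergraph bicolourings. Our passage to a limit and our use of square root moments have counterparts in their work. The comparison of channels through concave functions goes back to Blackwell~\cite{Bla}. The number $1-c_5=0.086\ldots$ is also the exponent in the multiplication table problem~\cite{Ford}. In both places it is the cost for a Poisson variable to exceed its mean by the factor $1/\ln2$.

Our proof follows a quantity $z_n\approx(1-x_n)\ln k$, and the root is forgotten one level after $z_n$ reaches $3\ell$. The decoder shows that $z_n$ is at most a tower of height $n/2$. For the converse we show that an inverse likelihood ratio $W_n$ has a heavy tail, which extends as far as this tower allows. Once $z_n$ is a large constant, the tail makes it gain one exponential \emph{per level}, so it catches up with the decoder's bound however late it starts. It remains to show that $z_n$ does start to grow whenever $\lambda\le(1-\eps)\lambda_R$. We prove that otherwise a slightly larger fugacity would have reconstruction.

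\section{Proof of Theorem~\ref{t:main}}

We take $k$ large. By the monotonicity in Lemma~\ref{lem:basic}, which holds for all $\lambda>0$, it will be enough to consider
\begin{equation}\label{e:range}
\ell^{-2}\ln^2k\le\lambda\le6\ln^2k.
\end{equation}
In this range $L=(1+o(1))\ln k$, $\ln\lambda=(2+o(1))\ell$ and $a\le2\ell^2$.

We have $\p^1_{n+1}=(\p^0_n)^{\otimes k}$ and $\p^0_{n+1}=\big((\p^0_n+\w\p^1_n)/(1+\w)\big)^{\otimes k}$. For $n\ge1$ we may therefore define
\[
R_n=\w\,\frac{d\p^1_n}{d\p^0_n},\qquad W_n=\frac{\lambda}{R_n}.
\]
The posterior probability that the root is occupied is $R_n/(1+\w+R_n)$. Unless we write $\E^0$, the variables $R_n$ and $W_n$ have their laws under $\p^1_n$. Then $W_1=1$ and
\begin{equation}\label{e:rec}
W_{n+1}=\prod_{i=1}^k(1+\xi_i),
\end{equation}
where the $\xi_i$ are independent with the law of $R_n$ under $\p^0_n$. We write $W^\circ_{n+1}$ for this product with its first factor omitted. Variables with different depth subscripts in one expectation are taken independent.

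Let $\nu_n$ be $k$ times the law of $\xi_1$, restricted to $(0,\infty)$. A change of measure gives, for $f\ge0$,
\begin{equation}\label{e:change}
\int f\,d\nu_n=L\,\E\big[f(R_n)/R_n\big].
\end{equation}
We will work with
\[
G_n(t)=\int\min(u,t)\,\nu_n(du),\quad h_n(K)=\E\min(W_n,K),\quad z_n=\int\frac{u}{1+u}\,\nu_n(du).
\]

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[a)]
\item $G_n(t)=L\,\E\min(1,tW_n/\lambda)=(Lt/\lambda)\,h_n(\lambda/t)$. Also $\frac12G_n(1)\le z_n\le G_n(1)$ and $z_n\le L(1-x_n)\le(1+\w)z_n$.
\item $G_n,h_n,z_n$ are nondecreasing in $n$, and $x_n$ is nonincreasing in $n$ and nondecreasing in $\lambda$.
\item $\E W_{n+1}^{-1}=(1-z_n/k)^k$, and hence $x_{n+1}\le\lambda e^{-z_n}$. For $s>0$,
\[
\ln\E W_{n+1}^s\le\int\big((1+u)^s-1\big)\,\nu_n(du).
\]
\item Fix $\eta>0$ and let $\chi_n=\E R_n/\w-1$ be the $\chi^2$ divergence of $\p^1_n$ from $\p^0_n$. For large $k$, if $x_n\le1-\eta$ for some $n$, then $\chi_{n+2}\le k^{-\eta/2}$ and the model has non-reconstruction.
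\end{enumerate}
\end{lemma}

\begin{proof}
Part a) follows from (\ref{e:change}). Part c) follows from (\ref{e:rec}) and $x_{n+1}\le\E R_{n+1}$.

For b), note that $R_{n+1}=\E^0[R_n\mid\sigma(n+1)]$. Both $G_n(t)$ and $z_n$ are $\E^0$-expectations of concave functions of $R_n$. Also $x_n=\E^0[c\Lambda^2/(1+c\Lambda)]$ with $\Lambda=R_n/\w$ and $c=\w/(1+\w)$, and the integrand is convex in $\Lambda$ and increasing in $c$. Jensen's inequality gives the monotonicity in $n$. For $\lambda$ we argue as in~\cite{Mos}. The channel with a smaller $\w$ is obtained by using the original channel with some probability and otherwise setting the child to $0$. Its level $n$ can thus be simulated from the original level $n$ without knowing the root, and Jensen's inequality applies again.

Part d) is a version of the last step of~\cite{BST10}. By c),
\[
1+\chi_{n+1}=(1+\w)^k(1-z_n/k)^k=\Big(1+\w\,\E\frac{R_n-\w}{1+R_n}\Big)^k.
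\]
The middle expression is at most $e^{L-z_n}\le k^{1-\eta+o(1)}$. By Jensen's inequality the last is at most $\exp(L^2\chi_n/k)$, and this bound holds at every depth. Hence $\chi_{n+2}\le k^{-\eta+o(1)}$, and from then on $\chi$ decays geometrically.
\end{proof}

For nonnegative variables write $\xi\preceq\xi'$ if $\E\min(\xi,t)\le\E\min(\xi',t)$ for all $t>0$.

\begin{lemma}\label{lem:compare}
If $\xi_i\preceq\xi_i'$ for all $i$, and each family is independent, then $\prod_i(1+\xi_i)\preceq\prod_i(1+\xi_i')$.
\end{lemma}

\begin{proof}
Replace one factor at a time. For $c>0$, the function $\xi\mapsto\min(c(1+\xi),K)$ is either constant or of the form $c+c\min(\xi,t)$.
\end{proof}

We also record two facts about the tower. By induction, $u_i(cb)\ge c\,u_i(b)$ for $c\ge1$. Consequently
\begin{equation}\label{e:slack}
u_i((1+\eps)b)\ge b\,e^{(1+\eps)u_{i-1}(b)}=b^{-\eps}u_i(b)^{1+\eps}\qquad(i\ge1).
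\end{equation}
Next, for $b\ge(1+\eps)/e$ and $i\ge1$,
\begin{equation}\label{e:tower}
\log^*u_i(b)=i+\log^*b+O_\eps(1).
\end{equation}
Indeed $u_1=b$ and $u_{i+1}\ge u_i+\ln(1+\eps)$. Once $u_i\ge3$ we have $u_{i+1}-2\ge e^{u_i-2}$, while $3u_{i+1}+2\le e^{3u_i+2}$ for all $i\ge1$. As $u_i(1/e)\le1$ for all $i$, the $A_j$ decrease from $A_1=\ell$ to $1/e$.

\subsubsection*{The decoder}

Label each vertex of level $n$ by its spin. Working upwards, label a vertex $1$ if none of its children is labelled $1$, and $0$ otherwise. This is the rule of~\cite{BW}.

\begin{lemma}\label{lem:decoder}
For all $n\ge1$ and $t>0$, $\;G_n(t)\le u_{\lceil n/2\rceil}(a)\,(1+t/L)$.
\end{lemma}

\begin{proof}
Let $p_n$ and $q_n$ be the probabilities that the root is labelled wrongly under $\p^1_n$ and $\p^0_n$. Then $p_0=q_0=0$ and
\[
p_{n+1}=1-(1-q_n)^k\le kq_n,\qquad q_{n+1}=\Big(\frac{1-q_n+\w p_n}{1+\w}\Big)^k\le\frac{\w}{\lambda}e^{Lp_n}.
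\]
So $p_1=0$ and $Lp_{n+2}\le ae^{Lp_n}$. This gives $Lp_n\le u_{\lfloor n/2\rfloor}(a)$ and $kq_n\le u_{\lceil n/2\rceil}(a)/L$. Finally, bound $\min(R_n,t)$ by $R_n$ when the root is labelled $0$ and by $t$ otherwise. We get $G_n(t)\le Lp_n+tkq_n$.
\end{proof}

\subsubsection*{Heavy tails}

Lower bounds come from replacing the $\xi_i$ by two-valued variables.

\begin{lemma}\label{lem:lower}
Let $t\ge1$, $K>1$ and $0<\theta<1$. For $n\ge2$,
\begin{enumerate}[a)]
\item $G_n(t)\ge L\big(1-e^{-a\,h_{n-1}(t)/L}\big)$;
\item $z_n\ge\frac1{12}\min\big\{L,\ \theta a\,h_{n-1}(e^{(1-\theta)z_{n-1}})\big\}$;
\item if $0<g\le G_n(t)$, then
\[
h_{n+1}(K)\ge\Big(1-\fr{2g\ln(1+t)}{\ln K}\Big)(1+g/k)^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $G_n$ is concave and nondecreasing, with $G_n(0)=0$. So for any $T>0$ and $g\le G_n(T)$, the variable equal to $T$ with probability $g/(kT)$, and to $0$ otherwise, is $\preceq\xi_1$ in (\ref{e:rec}).

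In the product for $W_n$, make this replacement in $\lceil\theta k\rceil$ factors, with $T=\lambda/K$ and $g=G_{n-1}(T)$. Here we also allow $\theta=1$ and $K=1$. By Lemma~\ref{lem:basic}a), each new variable is nonzero with probability $ah_{n-1}(K)/(kL)$. If $W'$ is the product of the remaining factors, Lemma~\ref{lem:compare} gives
\[
G_n(t)\ge L\big(1-e^{-\theta ah_{n-1}(K)/L}\big)\,\E\min(1,tW'/K).
\]
Taking $\theta=1$ and $K=t$ proves a). For b) take $t=1$ and $K=e^{(1-\theta)z_{n-1}}$. Then $K\,\E[1/W']\le e^{\w}\le2$, so by Jensen's inequality
\[
\E\min(1,W'/K)\ge(1+K\,\E[1/W'])^{-1}\ge\tfrac13.
\]
Now use $1-e^{-x}\ge\frac12\min(1,x)$ and $z_n\ge\frac12G_n(1)$.

For c), replace all factors of $W_{n+1}$, with $T=t$. This gives $h_{n+1}(K)\ge\E\min((1+t)^N,K)$ with $N\sim\mathrm{Bin}(k,g/(kt))$. We have $\E(1+t)^N=(1+g/k)^k$. Under the law tilted by $(1+t)^N$, the mean of $N$ is at most $g(1+t)/t\le2g$. Apply Markov's inequality to the event $N>\ln K/\ln(1+t)$ under that law.
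\end{proof}

For the next three propositions, fix $0<\eps\le\frac1{10}$, assume $a\ge(1+\eps)^2/e$, and put
\[
b=a/(1+\eps),\qquad v_i=u_i(b).
\]

\begin{proposition}\label{prop:tail}
There is $C=C(\eps)$ such that for large $k$, all $i\ge1$ and all $0<g\le\min(v_i,\sqrt L)$,
\[
h_{2i+1}\big(e^{Cg\ln^2(e+g)}\big)\ge\tfrac12e^g.
\]
\end{proposition}

\begin{proof}
For $0<g\le\sqrt L$, $t\ge1$ and large $k$, parts c) and a) of Lemma~\ref{lem:lower} give
\begin{align}
G_n(t)\ge g\ &\Longrightarrow\ h_{n+1}\big((1+t)^{20g/\eps}\big)\ge(1-\eps/5)e^g,\label{e:Gh}\\
a\,h_{n-1}(t)\ge(1+\eps/2)g\ &\Longrightarrow\ G_n(t)\ge g.\label{e:hG}
\end{align}
Define $\psi(g)=1$ for $g\le b$. For $g>b$ put $g'=\ln(g/b)$ and $\psi(g)=1+(20/\eps)g'\psi(g')$. Since $g'\le g-\ln(1+\eps)$, the recursion terminates, and $\psi$ is bounded on bounded sets uniformly in $b$. Since also $g'\le1+\ln g$, induction on the number of recursion steps gives $\psi(g)\le C_1(\eps)\ln^2(e+g)$.

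We claim that for $0<g\le\min(v_i,\sqrt L)$ there is $t\ge1$ with $\ln(1+t)\le\psi(g)$ and $G_{2i}(t)\ge g$. If $g\le b$, which includes the case $i=1$, then $t=1$ works by (\ref{e:hG}). Otherwise $0<g'\le\min(v_{i-1},\sqrt L)$, and induction on $i$ supplies $t'$ for $g'$. Let $t=(1+t')^{20g'/\eps}$, so that $\ln(1+t)\le\psi(g)$. By (\ref{e:Gh}),
\[
a\,h_{2i-1}(t)\ge(1+\eps)(1-\eps/5)g\ge(1+\eps/2)g,
\]
and (\ref{e:hG}) proves the claim. One more application of (\ref{e:Gh}) proves the proposition.
\end{proof}

\subsubsection*{The start of the decay}

When $a$ is bounded, we must show that $z_n$ becomes large within a bounded number of levels.

\begin{proposition}\label{prop:start}
Let $k\to\infty$ along a sequence on which $a$ converges to a finite limit $\bar a$. Suppose that $\bar a>1$, or that $e^\eps\lambda<\lambda_R$ along the sequence. Then $\sup_n\limsup_kz_n=\infty$.
\end{proposition}

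\begin{proof}
Suppose instead that $\limsup_kz_n\le z<\infty$ for every $n$.

\emph{Step 1: a limit law.} By Lemma~\ref{lem:decoder}, for each fixed $n$,
\begin{equation}\label{e:ui}
a\,\E\min(W_n,\lambda/L)=G_n(L)=O_n(1).
\end{equation}
Thus $W_n$ is tight and $\min(W_n,\lambda/L)^{1/2}$ is uniformly integrable as $k\to\infty$. Pass to a subsequence on which every $W_n$ converges in law, to $w_n$ say. Then $W_n^\circ$ has the same limit, since $\E\xi_1=\w\to0$. Also $w_{n-1}\preceq w_n$.

For $D>1$ the $k$ events $\{\xi_i>D,\ \prod_{m\ne i}(1+\xi_m)<D\}$ are disjoint. Together with (\ref{e:change}) this gives, for $y>0$ and $x\ge2\ln D$,
\begin{align}
\nu_n(y,\infty)&=\frac L\lambda\,\E[W_n;\,W_n<\lambda/y]\nonumber\\
&\ge a\,\E\Big[W_n^\circ;\ W_n^\circ<D<R_{n-1},\ W_n^\circ\Big(\frac1\lambda+\frac1{W_{n-1}}\Big)<\frac1y\Big],\label{e:one}\\
\p(W_{n+1}>e^x)&\ge\E\big[\nu_n(e^x/W_{n+1}^\circ,\infty);\ W_{n+1}^\circ<D\big].\label{e:two}
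\end{align}
Letting $k\to\infty$ and then $D\to\infty$ in (\ref{e:one}) gives
\[
\liminf_k\nu_n(y,\infty)\ge\bar a\,\E[w_n;\,w_{n-1}>yw_n].
\]
As $G_n(1)=\int_0^1\nu_n(y,\infty)\,dy$, Fatou's lemma yields $\bar a\,\E\min(w_n,w_{n-1})\le2z$. Using $w_{n-1}\preceq w_n$ we obtain $\bar aK\,\p(w_{n-1}>K)^2\le2z$. So the $w_n$ are tight. Since $\E\min(w_n,K)$ is monotone in $n$, they converge in law to some $w\ge1$ with $w_n\preceq w$. Proposition~\ref{prop:tail} shows that $\E w=\infty$, so $w$ is unbounded.

We claim that
\begin{equation}\label{e:half}
\bar a\,(\E\sqrt w)^2\le1.
\end{equation}
Insert (\ref{e:one}) in (\ref{e:two}), and let $k\to\infty$ and then $n\to\infty$. With independent copies $w',w''$ of $w$ we get
\[
\p(w\ge e^x)\ge\bar a\,\E\big[w';\ w',w''<D,\ w>e^xw'/w''\big].
\]
Put $Q(x)=e^{x/2}\,\p(w>e^x)>0$ and $\Theta=\bar a\,\E[\sqrt w;\,w<D]^2$, with $D$ large enough that $\Theta>0$. Then, for almost every $x\ge2\ln D$,
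\begin{equation}\label{e:super}
Q(x)\ge\Theta\,\E\,Q(x+S).
\end{equation}
Here $S=\ln(w'/w'')$ under the law weighted by $\sqrt{w'w''}\,\mathbf 1\{w',w''<D\}$, so $S$ is symmetric and $|S|\le\ln D$.

Take $N\ge\ln D$ and $x_0\ge2\ln D+\pi N/2$. Let $\phi(x)=\cos((x-x_0)/N)$ for $|x-x_0|\le\pi N/2$, and $\phi=0$ elsewhere. On the support of $\phi$ we have $\phi(x-S)\ge\cos((x-x_0-S)/N)$, and so by symmetry $\E\phi(x-S)\ge\phi(x)\,\E\cos(S/N)$. Integrating (\ref{e:super}) against $\phi$ gives
\[
\int Q\phi\ge\Theta\,\E\cos(S/N)\int Q\phi.
\]
The integral is finite and positive. Letting $N\to\infty$ and then $D\to\infty$ proves (\ref{e:half}).

As $w\ge1$, this is already a contradiction if $\bar a>1$. From now on we assume $e^\eps\lambda<\lambda_R$.

\emph{Step 2: square root moments.} For a measure $\mu$ on $(0,\infty)$ write
\[
G_\mu(t)=\int\min(u,t)\,d\mu,\qquad\|\mu\|=\int\sqrt u\,d\mu,\qquad\|\mu\|_A=\int_{(A,\infty)}\sqrt u\,d\mu.
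\]
Let $\eta=\eps/100$. We claim that there are $A\ge1/\eta$ and $B$, not depending on $n$, such that for each $n$ and all large $k$,
\begin{equation}\label{e:norms}
\|\nu_n\|_A\le1+\eta,\qquad\|\nu_n\|\le B.
\end{equation}
By (\ref{e:change}), $\|\nu_n\|_A=\sqrt a\,\E[\sqrt{W_n};\,W_n<\lambda/A]$. We split this expectation into three parts.

The event $W_n<\lambda/L$ contributes at most $\sqrt{\bar a}\,\E\sqrt{w_n}+o(1)\le1+o(1)$, by (\ref{e:ui}) and (\ref{e:half}). The event that $W_n\ge\lambda/L$ and all $\xi_i\le L$ contributes at most $\sqrt{aL/\lambda}\,e^{G_{n-1}(L)}=o(1)$. By a union bound and (\ref{e:change}), the event that some $\xi_i>L$ contributes at most
\[
\sqrt2\,a\,\E\big[\sqrt{W_n^\circ W_{n-1}};\ AW_n^\circ<W_{n-1}<\lambda/L\big],
\]
which is at most $\sqrt2\,\bar a\,\E\sqrt w\;\E[\sqrt{w_{n-1}};\,w_{n-1}\ge A]+o(1)$.

Now $w_n\to w$ in law and $\E\sqrt{w_n}\uparrow\E\sqrt w<\infty$, so the $\sqrt{w_n}$ are uniformly integrable. A large $A$ therefore gives the first bound in (\ref{e:norms}). The second follows from $\|\nu_1\|=\sqrt a$ and Lemma~\ref{lem:basic}c):
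\[
\|\nu_{n+1}\|=\sqrt a\,\E\sqrt{W_{n+1}}\le\sqrt a\,e^{G_n(A)+\|\nu_n\|_A},\qquad G_n(A)\le2Az_n.
\]

\emph{Step 3: reconstruction at $\lambda'=e^\eps\lambda$.} In this step primes refer to fugacity $\lambda'$. Note that $L'/L\to1$. Choose $\gamma\in(0,1)$ so small that
\[
e^{(1+\eta)^2\gamma}-1\le(1+\eta)^3\gamma,\qquad\sqrt A\,(1+2B)\gamma\le\eps/8.
\]
We first find, for large $k$, a bounded index $m$ and a measure $\mu_0$ with
\begin{equation}\label{e:stat}
(L'/L)\,G_{m+1}\le G_m+G_{\mu_0},\qquad\|\mu_0\|\le\eta\gamma.
\end{equation}
We have $\int_0^\infty G_n(t)t^{-3/2}dt=4\|\nu_n\|$. So for any fixed $M$ and large $k$, there is $m\le M$ for which $\Delta=G_{m+1}-G_m\ge0$ satisfies $\int\Delta(t)t^{-3/2}dt\le4B/M$.

Fix $\alpha\in(0,1)$ and let $t_i=t_0(1+\alpha)^i$ for $i\in\mathbb Z$. By concavity, $G_{m+1}(t)\le(1+\alpha)(G_m(t)+\Delta(t_i))$ on $[t_i,t_{i+1}]$. Once $L'/L\le1+\alpha$, the first part of (\ref{e:stat}) therefore holds with
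\[
\mu_0=3\alpha\nu_m+4\sum_i\frac{\Delta(t_i)}{t_i}\,\delta_{t_i}.
\]
Averaging over $\ln t_0\in[0,\ln(1+\alpha)]$, we can choose $t_0$ so that
\[
\|\mu_0\|\le3\alpha B+\frac{16B}{M\ln(1+\alpha)}.
\]
Taking $\alpha$ small and then $M$ large proves (\ref{e:stat}).

Now fix a large $k$. We show by induction that for \emph{every} $n$ there is a measure $\mu$ on $(A,\infty)$ with
\begin{equation}\label{e:ind}
G'_n\le G_m+\eps/8+G_\mu,\qquad\|\mu\|\le\gamma.
\end{equation}
We will use that the part of any measure $\mu$ lying in $(0,A]$ contributes at most $\sqrt A\|\mu\|$ to $G_\mu$. The case $n=1$ then follows from $G_1'\le(L'/L)G_1$ and (\ref{e:stat}).

Assume (\ref{e:ind}). Let $\xi$ have the law of $R_m$ under $\p^0_m$ at fugacity $\lambda$. Let $\zeta$ be independent of $\xi$, with law $(1+\eta)\mu/k$ on $(A,\infty)$ and its remaining mass at $0$. Put $d=\eps/(2k)$. We claim that
\begin{equation}\label{e:dom}
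G_n'(t)\le k\,\E\min(\xi+\zeta+d,t)\qquad\text{for all }t>0.
\end{equation}
For $t\le d$ the right side is $kt$, and there is nothing to prove. Let $t>d$. The event $\xi\le d/2$ has probability at least $1-B/(k\sqrt{d/2})=1-o(1)$. On this event, adding $\zeta+d$ increases $\min(\xi,t)$ by at least $d/2$ if $\zeta=0$, and by at least $\min(\zeta,t)-d/2$ otherwise. So the right side of (\ref{e:dom}) is at least
\[
G_m(t)+(1-o(1))\big((1+\eta)G_\mu(t)+\eps/4\big),
\]
with $o(1)$ independent of $n$. This proves (\ref{e:dom}).

By Lemma~\ref{lem:compare}, $W'_{n+1}\preceq e^{\eps/2}W_{m+1}Y$, where $Y=\prod_{i\le k}(1+\zeta_i)$ is formed from independent copies of $\zeta$. Put $c=e^{-\eps/2}Y$. Lemma~\ref{lem:basic}a) gives
\[
G'_{n+1}(t)\le\frac{L'}L\,\E\,G_{m+1}(ct)\le\frac{L'}L\,G_{m+1}(t)+\frac{L'}L\,\E[G_{m+1}(ct);\,Y>1].
\]
Since $\min(u,ct)=c\min(u/c,t)$, the last term equals $G_{\mu_1}(t)$. Here $\mu_1$ is obtained by moving the mass of $\nu_{m+1}$ from $u$ to $u/c$, multiplying it by $cL'/L$, and taking the expectation on $\{Y>1\}$. On that event $Y>A$, so $c\ge1$. Also
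\[
\E[\sqrt Y;\,Y>1]\le\exp\big((1+\eta)(1+1/A)\gamma\big)-1\le(1+\eta)^3\gamma.
\]
With (\ref{e:norms}) this gives $\|\mu_1\|\le2B\gamma$ and $\|\mu_1\|_A\le e^{-\eps/4}(1+\eta)^5\gamma\le(1-\eta)\gamma$. Hence $\|\mu_0+\mu_1\|_A\le\gamma$ and $\sqrt A\|\mu_0+\mu_1\|\le\eps/8$. By (\ref{e:stat}), the restriction of $\mu_0+\mu_1$ to $(A,\infty)$ satisfies (\ref{e:ind}) for $n+1$.

It follows that $z_n'\le G_m(1)+2=O(1)$ uniformly in $n$. So $x_n(\lambda')\ge1-O(1/L)$ for all $n$, contradicting $\lambda'<\lambda_R$.
\end{proof}

\subsubsection*{Catching up with the tower}

\begin{proposition}\label{prop:forget}
Let $k\to\infty$ along a sequence, with $n=n(k)\ge4$, $n\ne5$, $j=\lceil n/2\rceil-1$ and $a\ge(1+\eps)^2A_j$. Suppose that $a\to\infty$, or that the hypotheses of Proposition~\ref{prop:start} hold. Then $\liminf_kx_n=0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}c), it is enough to rule out that $z_{n-1}<3\ell$ for all large $k$. Suppose this holds.

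If $n=4$, put $g=(1+\eps)\ell$. Then $G_2(1)\ge g$ by (\ref{e:hG}). Lemma~\ref{lem:lower}c) with $t=1$ and $K=\lambda$ gives $h_3(\lambda)\ge e^g/5$. Thus
\[
z_3\ge\frac{L}{2\lambda}\,h_3(\lambda)\ge(\ln k)^{\eps-o(1)},
\]
a contradiction.

Now let $n\ge6$. Put $\beta=1-\eps/2$ and $F(z)=e^{z^\beta}/144$. Choose $z_*=z_*(\eps)$ so that for $z\ge z_*$,
\[
Cz^\beta\ln^2(e+z^\beta)\le z/2,\qquad F(z)^{1/4}\ge e^{z^{1/4}},\qquad F(F(z))\ge ze^{48z}.
\]
Suppose $3\le m\le n-2$ and $z_m\ge z_*$. Apply Lemma~\ref{lem:lower}b) with $\theta=\frac12$, and Proposition~\ref{prop:tail} with $i=\lfloor(m-1)/2\rfloor$ and $g=\min(v_i,\sqrt L,z_m^\beta)$. We obtain $z_{m+1}\ge\min(L/12,\,ae^g/48)$. Since $z_{m+1}<3\ell$, this implies
\begin{equation}\label{e:key}
z_{m+1}\ge\min\big\{v_{\lfloor(m+1)/2\rfloor}/48,\ F(z_m)\big\}.
\end{equation}
Call $i\ge1$ \emph{good} if $z_{2i+1}\ge v_i/48\ge z_*$. If $i$ is good and $2i+3\le n-1$, then $i+1$ is good. This follows from two applications of (\ref{e:key}) and the monotonicity of $z_m$, because
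\[
F(F(v_i/48))\ge v_ie^{v_i}/48\ge v_{i+1}/48.
\]

We next find a good index $i\le j-1$. If $a\to\infty$, then $i=1$ is good, since $z_3\ge\frac12G_2(1)\ge b/2$ by (\ref{e:hG}).

If $a$ converges, then $j\to\infty$, because $u_j(a)\ge\ell$. By Proposition~\ref{prop:start} there is a fixed $M\ge2$ such that $z_M\ge z_*$ and $v_M\ge48z_*$ along a subsequence. Fix $I>M$ and suppose that no $i\in[M,I]$ is good. Then $z_m<v_{\lfloor m/2\rfloor}/48$ for $2M\le m\le2I$. By (\ref{e:key}), $z_{m+1}\ge F(z_m)$ for $2M\le m<2I$, and hence $\log^*z_{2I}\ge2(I-M)$. On the other hand $z_{2I}<v_I$, and $\log^*v_I\le I+O(1)$ by (\ref{e:tower}). This is impossible when $I$ is a large enough constant, so there is a good $i\le I$.

If $n=6$, then $j=2$ and the index $2$ is good. By (\ref{e:slack}), $z_5\ge v_2/48\ge\ell^{1+\eps-o(1)}$, a contradiction.

If $n\ge7$, then $j\ge3$, $2j\le n-1$, and $j-1$ is good. Here $A_j\le\ln\ln\ell$ and $u_{j-1}(A_j)=\ln(\ell/A_j)$. By (\ref{e:slack}), $v_{j-1}\ge(\ln\ell)^{1+\eps-o(1)}$. Since $\beta(1+\eps)>1$, both $v_j/48$ and $F(v_{j-1}/48)$ exceed $3\ell$. Then (\ref{e:key}) gives $z_{2j}\ge3\ell$, again a contradiction.
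\end{proof}

We can now assemble the proof of Theorem~\ref{t:main}.

If $a\le1/e$, Lemma~\ref{lem:decoder} gives $z_n\le2$ for all $n$. This recovers the bound $\lambda_R\le(e+o(1))\ln^2k$ of~\cite{BW}. For the lower bound take $\lambda=c\ln^2k$ with $c\in(0,1)$ fixed, and take $n(k)$ so large that $A_j\le\frac12$. Proposition~\ref{prop:forget} applies along every sequence, with $\bar a=1/c>1$. So $x_n\to0$, and Lemma~\ref{lem:basic}d) gives non-reconstruction.

Let $\eps\in(0,1)$ be as in the theorem, and let $j=\lceil n/2\rceil-1$. If $\lambda=(1+\eps)\lambda_n^*$, then $a\le(1-\eps/3)A_j$ and so $u_j(a)\le(1-\eps/3)\ell$. By Lemma~\ref{lem:decoder}, $z_n\le2a(\ln k)^{1-\eps/3}=o(L)$, and therefore $x_n\to1$. If $\lambda=(1+\eps)\lambda_R$, then $\inf_nx_n\to1$ by Lemma~\ref{lem:basic}d). Monotonicity covers larger $\lambda$.

Finally, suppose that $x_n$ stays bounded away from $0$ along some sequence with $\lambda\le(1-\eps)\min\{\lambda_n^*,\lambda_R\}$. Raising $\lambda$ to $\ell^{-2}\ln^2k$ if necessary, we may assume (\ref{e:range}). Along a subsequence, $a$ converges or tends to infinity. This contradicts Proposition~\ref{prop:forget}, applied with $\eps/10$ in place of $\eps$. \qed

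\section{Proofs of Theorems~\ref{t:fixed} and~\ref{t:depth}}

For fixed $j$, taking logarithms repeatedly in $u_j(A_j)=\ell$ gives $A_j\sim\ln^{(j+1)}k$. In particular $\lambda_n^*=o(\lambda_R)$ for fixed $n$. So Theorem~\ref{t:main} gives Theorem~\ref{t:fixed} for $n\ne3,5$. For the two remaining depths we assume (\ref{e:range}) and $a\to\infty$.

\subsubsection*{Depth three}

This is the calculation of~\cite{BST10}, carried out in both directions. We have $W_2=(1+\lambda)^N$, where $N\sim\mathrm{Bin}(k,\w/\lambda)$ has mean $a/L$. By (\ref{e:change}), $\nu_2$ lives on the points $r_i=\lambda(1+\lambda)^{-i}$, and
\[
\nu_2\{r_0\}=(1-o(1))\frac aL\le\frac aL,\qquad\nu_2\{r_1\}=a+o(1),\qquad\int_{u\le r_2}u\,d\nu_2\le\frac{a^2}L.
\]
Let $N_i$ be the number of factors of $W_3$ with $\xi=r_i$, and write $W_3=(1+\lambda)^{N_0}V$. With probability tending to $1$, we have $N_0=0$, $N_1=(1+o(1))a$, and the other factors have product $1+o(1)$. Since $r_1\to1$,
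\[
\ln W_3=(1+o(1))\,a\ln2\qquad\text{in probability}.
\]
Comparing with $\ln\lambda\sim2\ell$, we see that $R_3\to0$ if $a\ln2\ge(2+\eps)\ell$, and $R_3\to\infty$ if $a\ln2\le(2-\eps)\ell$. Thus $c_3=(\ln2)/2$. The same estimates give, for $0<s\le1$,
\begin{equation}\label{e:V}
\E V^s\le e^{(2^s-1)a+o(1)}.
\end{equation}

\subsubsection*{Depth five}

Put $\kappa=(1+\ln\ln2)/\ln2$.

\begin{lemma}\label{lem:five}
Let $s=\log_2(1/\ln2)=0.528\ldots$ and $r=1-s$. If $a\to\infty$ and $a=O(\ln\ell)$, then
\begin{enumerate}[a)]
\item $z_4\ge e^{(\kappa-o(1))a}$;
\item $\ln\E W_5^{\,r}\le3ae^{\kappa a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), the event $\{N_0=1,\ N_1\ge a/2\}$ has probability $(1-o(1))a/L$, and on it $R_3=o(1)$. Hence $z_3=L\,\E(1+R_3)^{-1}\ge(1-o(1))a$. Lemma~\ref{lem:lower}b) with $\theta=1/a$ now gives $z_4\ge\frac1{12}\min\{L,h_3(K)\}$ for some $K=e^{(1-o(1))a}$.

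Let $i=\lfloor\log_2K\rfloor$ and $y=1/\ln2$, so that $i\sim ya$. By Stirling's formula,
\[
h_3(K)\ge(1+r_1)^i\,\p(N_1=i)=\exp\big(a-a(y\ln y-y+1)+o(a)\big)=e^{(\kappa+o(1))a}.
\]

For b), note that $2^s-s=\kappa$ and $e^a=L^{o(1)}$. As $s>\frac12$, the factor $L\lambda^{-s}=L^{1-2s+o(1)}$ tends to $0$ faster than any fixed power of $e^{-a}$. By (\ref{e:change}) and (\ref{e:V}),
\begin{align*}
P&:=\int_{u\le1}u\,d\nu_3=L\,\p(W_3\ge\lambda)\le a+L\,\E V/\lambda=a+o(1),\\
H&:=\E[W_3^s;\,W_3<\lambda]\le\E V^s\le e^{(2^s-1)a+o(1)}.
\end{align*}
Also $\int_{u>1}u^r\,d\nu_3=L\lambda^{-s}H$. Using $(1+u)^r-1\le\min(ru,u^r)$ in Lemma~\ref{lem:basic}c), we get
\[
\ln\E W_4^{\,r}\le rP+L\lambda^{-s}H\le ra+o(1),\qquad
\ln\E W_5^{\,r}\le L\,\E\min\big(1,(W_4/\lambda)^s\big).
\]
In the last expression, the event that all factors of $W_4$ have $\xi\le1$ contributes at most $L\lambda^{-s}e^P=o(1)$. On the complement we use $\min(1,x^s)\le x^r$ and a union bound over the factor with $\xi>1$. This contributes at most
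\[
L\,(2/\lambda)^r\,\E W_4^{\,r}\int_{u>1}u^r\,d\nu_3\le2aH\,\E W_4^{\,r}\le(2+o(1))\,a\,e^{(2^s-s)a}.\qedhere
\]
\end{proof}

If $\kappa a\sim(1+\eps)\ln\ell$, part a) gives $z_4\ge3\ell$, and so $x_5\to0$. If $\kappa a\sim(1-\eps)\ln\ell$, part b) gives $\E W_5^{\,r}=\lambda^{o(1)}$. Then $R_5\to\infty$ in probability and $x_5\to1$. Hence $c_5=\kappa$, and Theorem~\ref{t:fixed} is proved. \qed

\subsubsection*{The forgetting depth}

Let $b=\ln^2k/\lambda$ as in Theorem~\ref{t:depth}. The additional hypothesis in its second statement says that $(1+\eps)\lambda^*_{2j}\le\lambda\le(1-\eps)\lambda^*_{2j+1}$. Theorem~\ref{t:main} then gives $x_{2j}\to1$ and $x_{2j+1}\to0$, so $\tau=2j+1$.

For the first statement let $J(c)=\min\{j\ge1:u_j(c)\ge\ell\}$ and $b_\pm=(1\pm\eps/4)b$. Theorem~\ref{t:main}, applied with $\eps/4$, gives
\[
2J(b_+)-O(1)\le\tau\le2J(b_-)+O(1).
\]
Since $1\le\lambda\le(1-\eps)(e+o(1))\ln^2k$, we have $(1+\eps/2)/e\le b_\pm\le2\ln^2k$. By (\ref{e:tower}), $J(b_\pm)=\log^*k-\log^*b+O_\eps(1)$. This proves Theorem~\ref{t:depth}. \qed

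\end{document}
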